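# The approximation threshold of maximum cut with limited unbalance on many groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum cut problem when each of $m$ given, possibly overlapping, groups of vertices must be split with unbalance at most $\eta$ times its size. The groups have size at least a large constant times $\log 2m$, which guarantees feasibility. Assuming the Unique Games Conjecture, we prove that for every $0<\eta<1$ the approximation threshold is exactly
$$R(\eta)=\min_{0\le r\le1}\frac{1+\frac2\pi\eta^2\arcsin r}{1+r}.$$
This function rises from $1/2$ to the constant of Goemans and Williamson. It gives the threshold to first order in $1-\eta$ even for disjoint groups. In contrast, when all groups have linear size we obtain the ratio $0.873$ in randomized polynomial time, however many groups there are. Under the same conjecture we also prove that pipage rounding is optimal for maximizing, over the bases of a matroid, sums of nonnegative submodular functions taken from a fixed finite set. In particular the known ratio $1/2$ for maximum cut over matroid bases cannot be improved.

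*Keywords:* Maximum cut; Limited unbalance cut; Side constraints; Semidefinite programming; Hardness of approximation; Matroids

## 1. Introduction

Galbiati and Maffioli [7] asked how the approximability of maximum cut depends on the unbalance that the cut is allowed to have. In their problem, MaxCUT-LU, the two shores of a cut of an $n$-vertex graph may differ in size by at most $\eta n$. Their ratios go from $0.699$ at $\eta=0$ to the constant $\alpha_{GW}=0.87856\ldots$ of [8] as $\eta\to1$. For Max Bisection the ratio was later raised to $0.85$ [18] and $0.8776$ [4] by conditioning in the Lasserre hierarchy; see [5] for a limit of that method. Thus one balance constraint costs very little.

A partition often has to be balanced in many respects at once, for instance on every type of component and every region of a circuit. We therefore take as input a weighted graph and a family $\mathcal F$ of $m$ vertex sets, called *groups*. We look for a cut of maximum weight that splits each $A\in\mathcal F$ into parts whose sizes differ by at most $\eta|A|$. We call this problem MaxCUT-MLU, for multiple limited unbalance. The groups cannot be arbitrarily small, since for $\eta=1/3$ and groups of size three feasibility is hypergraph 2-colourability. We require size at least a large constant times $\log 2m$.

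For this problem we answer the question of [7] exactly, assuming the Unique Games Conjecture (UGC) [12]. A proof of the conjecture has been announced in [17]; we keep it as an explicit hypothesis. Our results are the following.

- **The threshold is $R(\eta)$** for every $0<\eta<1$ (Theorems 8 and 12, Corollary 13). Under the UGC no better ratio is possible, even against cuts that bisect every group exactly. Table 1 at the end of the paper lists some values.
- **Large groups are easier.** The ratio $0.873$ is achievable in polynomial time for any number of groups of size $\Omega(n)$, and for $O(\log n/\log\log n)$ groups of any admissible size (Theorem 5). Under the UGC and the randomized Exponential Time Hypothesis, the bound $R(\eta)$ already applies to polylogarithmically many groups of size $n/\mathrm{polylog}\,n$.
- **Disjoint groups** have threshold $R(\eta)+O((1-\eta)^{7/6})$ as $\eta\to1$, under the UGC (Theorem 14). Near $\eta=1$ this is below the ratio $\alpha_{GW}(1+\eta)/2$ that [7] achieves for one group.
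- **Over matroid bases** the threshold is the correlation gap, under the UGC, for every finite set of nonnegative submodular functions (Theorem 15). For maximum cut it is $1/2$.

The closest earlier work is by Abbasi-Zadeh et al. [1]. They prescribe $|S\cap A|$ for $m$ overlapping sets, allow an error $\epsilon n$ on each, and obtain the ratio $0.843-\epsilon$ in time $n^{\mathrm{poly}(\log m/\epsilon)}$. For that problem we obtain $0.85-\epsilon$ in time polynomial in $n$ and $m$ (Corollary 6). Theorem 12 shows that if the error must be $\epsilon|A|$ instead, the best ratio drops to at most $(1+\epsilon^2)/2$. Makarychev, Pittu and Vakilian [14] obtain $0.858-\epsilon$ for a constant number of disjoint groups with prescribed cardinalities. They also obtain $1/2$ over the bases of any matroid, by the pipage rounding of [2,6], and this is the ratio we prove optimal.

Section 2 fixes the notation. Sections 3 and 4 contain the two algorithms. Sections 5 and 6 contain the hardness results, and Section 7 collects the numerical values.

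## 2. The formulation

Let $G=(V,E)$ have $n$ vertices and nonnegative edge weights $w_{ij}$ with sum $1$. A cut is a vector $x\in\{-1,1\}^V$, and its weight is $w(x)=\sum_{ij\in E}w_{ij}(1-x_ix_j)/2$. We write $x(A)=\sum_{i\in A}x_i$ and call $x$ *$\eta$-feasible* if $|x(A)|\le\eta|A|$ for all $A\in\mathcal F$. We denote by $w^*$ the largest weight of an $\eta$-feasible cut and by $w^M$ that of an arbitrary cut.

For a target value $\omega$, let $\mathcal K(\omega)$ be the convex set of pairs $(b,X)$, with $b\in\mathbb R^V$ and $X$ symmetric, such that
$$X\succeq bb^T,\qquad X_{ii}=1,\qquad 1+sb_i+tb_j+stX_{ij}\ge0\quad(s,t\in\{-1,1\}),\tag{1}$$
$$|b(A)|\le\eta|A|\quad(A\in\mathcal F),\qquad \sum_{ij\in E}w_{ij}\frac{1-X_{ij}}2\ge\omega .\tag{2}$$
If $x^*$ is an optimal cut and $\omega\le w^*$, then $(x^*,x^*x^{*T})\in\mathcal K(\omega)$.

Fix $\eta\in(0,1]$ and $\epsilon\in(0,1/2)$, and put $\lambda=\ln(40m/\epsilon)$. An instance is *wide* if
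$$|A|\ge 8\lambda/(\epsilon\eta)^2\qquad\text{for all }A\in\mathcal F.\tag{3}$$
By Hoeffding's inequality, if the signs $x_i$ are independent and the instance is wide, then
$$\Pr\{|x(A)-E[x(A)]|>\epsilon\eta|A|/2\}\le2e^{-\lambda}=\frac{\epsilon}{20m}.\tag{4}$$
In particular wide instances are feasible. The *spread* of the family is
$$\kappa=\sum_{i\in V}\max_{A\ni i}\frac1{|A|},$$
where an empty maximum is $0$. We have $1\le\kappa\le\min\{m,\ n/\min_A|A|\}$.

As is customary, we analyse the algorithms as if semidefinite programs and spectral decompositions were computed exactly. Inverse polynomial errors only affect the constants.

## 3. The algorithm for small spread

To keep all $m$ groups balanced we need a solution of the relaxation whose normalized covariance matrix has almost no mass on eigenvalues larger than about $1/(\kappa\log m)$. In [1,18], and in the faster implementation [9], correlations are reduced by conditioning in a hierarchy. We use only (1) and (2), and minimize the unwanted mass directly. If the minimum is large, then $x^*$ has a large component in a known subspace of small dimension, and we guess this component. Comparing the minimizer of a convex function with the true solution is a device from list-decodable learning [11,19]. Enumeration of eigenspaces is used in [3].

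Put
$$\theta=1-\epsilon,\qquad\beta=\frac{\epsilon^3}{1200},\qquad\delta=\frac{\epsilon^3\eta^2}{24\kappa\lambda}.$$
Let $d_i$ be half the weighted degree of $i$, and let $D$ be the diagonal matrix with entries
$$D_{ii}=\frac13\Big(d_i+\frac1n+\frac1\kappa\max_{A\ni i}\frac1{|A|}\Big).$$
These entries are positive and have sum $1$. For a symmetric matrix $M$ with eigenvalues $\mu_j$ define
$$H(M)=\sum_j(\mu_j-\delta)_+=\min\{\operatorname{tr}Z:\ Z\succeq0,\ M\preceq Z+\delta I\}.$$
The function $H$ is monotone in the semidefinite order. For $a\in\mathbb R^V$ let
$$M_a(b,X)=D^{1/2}(X-bb^T)D^{1/2}+(D^{1/2}b-a)(D^{1/2}b-a)^T.$$
This matrix is affine in $(b,X)$, so minimizing $H(M_a)$ over $\mathcal K(\omega)$ is a semidefinite program.

Function *search*$(a,j)$ computes a minimizer $(b,X)$. If the minimum is at most $\beta$, it returns this pair and the whole search stops. Otherwise, if $j<4/\beta$, it does the following.

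- It takes the span $U$ of the eigenvectors of $M_a(b,X)$ with eigenvalue greater than $\delta/2$.
- It takes a cubic grid in $U$ of mesh $\sqrt{\beta/\dim U}$.
- It calls *search*$(a+z,j+1)$ for every grid point $z$ with $\|z\|\le2$ and $\|a+z\|\le2$.

The constant $c\in[0,1]$ below is specified in Lemma 3.

**Algorithm 1.**

1. For each multiple $\omega$ of $\epsilon/10$ in $[0,1]$ with $\mathcal K(\omega)\neq\emptyset$, run *search*$(0,0)$. Keep the pair $(b,X)$ returned for the largest successful $\omega$.
2. Write $X-bb^T=C'+C''$, where $D^{1/2}C'D^{1/2}$ is obtained from $D^{1/2}(X-bb^T)D^{1/2}$ by lowering to $\delta$ all eigenvalues that exceed $\delta$.
3. Repeat until $x$ is $\eta$-feasible:
   - 3.1. Draw independently a vector $g'\sim N(0,C')$ and, for each $i$, numbers $g''_i\sim N(0,C''_{ii})$ and $e_i\sim N(0,1)$.
   - 3.2. Set $x_i=1$ if $\theta(g'_i+g''_i)+\sqrt{1-\theta^2}\,e_i\ge t_i$, and $x_i=-1$ otherwise. The threshold $t_i$ is chosen so that $E[x_i]=c\theta b_i$.
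4. Return $x$.

**Lemma 2.** *Each search makes $(2m)^{O(\kappa)}$ calls, where the constant depends on $\epsilon$ and $\eta$. If $\omega\le w^*$, the search returns a pair.*

**Proof.** Since $\|a\|\le2$, we have $\operatorname{tr}M_a\le(1+\|a\|)^2\le9$, and so $\dim U\le18/\delta$. By a volume comparison the number of grid points is $(O(1)/\sqrt\beta)^{\dim U}$. The depth is bounded by a constant, which gives the first claim.

Let $\omega\le w^*$. Call *search*$(a,j)$ *good* if $y=D^{1/2}x^*-a$ satisfies $\|y\|^2\le1-j\beta/4$. The first call is good. It suffices to show that a good call whose minimum exceeds $\beta$ has a good successor.

Let $M$ be the minimizing matrix of such a call, and let $Z$ be the positive part of $M-\delta I$. Write $y=y_1+y_2$ with $y_1\in U$ and $y_2\perp U$. If $P$ is the projection on $U$, then
$$M\preceq Z+\delta P+\tfrac\delta2(I-P),\qquad yy^T\preceq2y_1y_1^T+2y_2y_2^T\preceq2y_1y_1^T+2(I-P).$$
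With $t=\delta/4$ it follows that
$$(1-t)M+t\,yy^T\preceq(1-t)Z+2t\,y_1y_1^T+\delta I.$$
Now $yy^T=M_a(x^*,x^*x^{*T})$, so the left side is the value of $M_a$ at a point of $\mathcal K(\omega)$. Minimality gives $H(M)\le(1-t)H(M)+2t\|y_1\|^2$. Hence
$$\|y_1\|^2\ge H(M)/2>\beta/2,$$
and in particular $j<4/\beta$.

Some grid point $z$ has $\|y_1-z\|^2\le\beta/4$. Then $\|y-z\|^2\le\|y\|^2-\beta/4$. Moreover $\|z\|\le2$ and $\|a+z\|\le1+\|y-z\|\le2$. So *search*$(a+z,j+1)$ is a good successor. ■

Since $D^{1/2}(X-bb^T)D^{1/2}\preceq M_a$, the matrices $C'$ and $C''$ of line 2 are positive semidefinite and satisfy
$$D^{1/2}C'D^{1/2}\preceq\delta I,\qquad\sum_iD_{ii}C''_{ii}\le\beta.\tag{5}$$

We use the following known bounds for threshold rounding.

**Lemma 3** ([18] and [4, Section 4]). *Let $(b,X)$ satisfy (1), with all $|b_i|<1$, and let $g\sim N(0,X-bb^T)$. Set $x_i=1$ exactly when $g_i\ge t_i$, with thresholds such that $E[x_i]=cb_i$. Then $\Pr\{x_i\ne x_j\}\ge\alpha(1-X_{ij})/2$, where $\alpha=0.85$ for $c=1$, and $\alpha=0.8736$ for a suitable absolute constant $c\in[0,1]$.*

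**Lemma 4.** *On a wide instance, the cut $x$ produced by one execution of lines 3.1 and 3.2 satisfies*
$$E[w(x)]\ge\alpha(\theta^2\omega+\epsilon/2)-\epsilon/10,$$
*and it is $\eta$-feasible with probability at least $1-\epsilon/10$.*

**Proof.** Consider the pair $(\theta b,\ \theta^2X+(1-\theta^2)I)$, which is the rotation used in [7,20]. It satisfies (1). For the last condition, note that the four quantities in (1), divided by $4$, form a distribution on two signs. The rotation flips each sign independently with probability $\epsilon/2$. The objective value of the rotated pair is at least $\theta^2\omega+\epsilon/2$.

Let $\hat x$ be defined like $x$, with the same $g'$ and $e$, but with $g''$ replaced by an independent vector $\hat g\sim N(0,C'')$. Then $\hat x$ is the rounding of Lemma 3 applied to the rotated pair, so $E[w(\hat x)]\ge\alpha(\theta^2\omega+\epsilon/2)$. The density of $\sqrt{1-\theta^2}\,e_i$ is at most $1/\sqrt{2\pi\epsilon}$. Hence
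$$\Pr\{x_i\ne\hat x_i\}\le\frac{E|g''_i-\hat g_i|}{\sqrt{2\pi\epsilon}}\le\sqrt{C''_{ii}/\epsilon}.$$
Using $d_i\le3D_{ii}$, the Cauchy–Schwarz inequality and (5), we get
$$E|w(x)-w(\hat x)|\le2\sum_id_i\sqrt{C''_{ii}/\epsilon}\le2\sqrt{3\beta/\epsilon}=\epsilon/10.$$

We turn to feasibility. Given $g'$, the signs $x_i$ are independent, with means $\phi_i(g'_i)$. By the same density bound each $\phi_i$ is $\epsilon^{-1/2}$-Lipschitz. Write $g'=C'^{1/2}z$ with $z$ standard Gaussian, and let $F_A(z)=|A|^{-1}\sum_{i\in A}\phi_i(g'_i)$. For $i\in A$ we have $1/|A|\le3\kappa D_{ii}$, so (5) gives
$$|F_A(z)-F_A(z')|^2\le\frac{3\kappa}\epsilon\|D^{1/2}C'^{1/2}(z-z')\|^2\le\frac{3\kappa\delta}\epsilon\|z-z'\|^2.$$
By Gaussian concentration for Lipschitz functions,
$$\Pr\{|F_A-E[F_A]|>\epsilon\eta/2\}\le2\exp\Big(-\frac{\epsilon^3\eta^2}{24\kappa\delta}\Big)=\frac\epsilon{20m}.$$
By (2), $|E[F_A]|\le(1-\epsilon)\eta$. We apply (4) conditionally on $g'$ and sum both failure probabilities over the groups. ■

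**Theorem 5.** *Fix $\eta$ and $\epsilon$. On a wide instance, Algorithm 1 returns an $\eta$-feasible cut of expected weight at least $0.8736(1-\epsilon)^2w^*$. Its expected running time is $(2m)^{O(\kappa)}$ times a polynomial in the length of the input.*

**Proof.** By Lemma 2, $\omega\ge w^*-\epsilon/10$. Conditioning on feasibility lowers the expected weight by at most $\epsilon/10$. By Lemma 4 the returned cut therefore has expected weight at least $\alpha\theta^2w^*+0.4\alpha\epsilon-0.2\epsilon\ge\alpha\theta^2w^*$. Line 3 takes at most two repetitions on average. ■

The time is polynomial if all groups have size $\Omega(n)$, or if $m=O(\log n/\log\log n)$. The same algorithm applies to the problem of [1], with no condition on the sizes of the groups.

**Corollary 6.** *Fix $\epsilon$. Suppose that some cut $(S,V\setminus S)$ of weight $w^*$ has $|S\cap A|=k_A$ for given integers $k_A$, $A\in\mathcal F$. In expected polynomial time one can find a cut $(S',V\setminus S')$ of expected weight at least $0.85(1-\epsilon)^2w^*$ with $\big||S'\cap A|-k_A\big|\le\epsilon n$ for all $A$.*

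**Proof.** If $n<8\lambda/\epsilon^2$, exhaustive search takes time polynomial in $m$. Otherwise replace the first constraint of (2) by $b(A)=2k_A-|A|$. Take $c=1$, and put $\eta=\kappa=1$ in the definition of $\delta$. In the proof of Lemma 4 divide sums over $A$ by $n$ instead of $|A|$, and use $1/n\le3D_{ii}$. With probability at least $1-\epsilon/10$ all groups then have $|x(A)-\theta b(A)|\le\epsilon n$, and hence $|x(A)-b(A)|\le2\epsilon n$. Use this last condition as the test in line 3. ■

## 4. The algorithm for arbitrary spread

Our second algorithm looks at the groups only to test its answer.

**Algorithm 7.**

1. Solve the relaxation of [8] for maximum cut, and round it with a random hyperplane to a cut $z$.
2. Put $\eta'=(1-\epsilon)\eta$.
3. Repeat until $x$ is $\eta$-feasible: draw independent signs $x_i$ with $E[x_i]=\eta'z_i$.
4. Return $x$.

**Theorem 8.** *On a wide instance, Algorithm 7 runs in expected polynomial time and returns an $\eta$-feasible cut of expected weight at least $(R(\eta)-2\epsilon)w^M$.*

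**Proof.** If the vectors of $i$ and $j$ have inner product $-r$, then $E[z_iz_j]=-\frac2\pi\arcsin r$ [8]. One draw of $x$ therefore cuts the edge with probability $\frac12(1+\frac2\pi\eta'^2\arcsin r)$, while the edge contributes $(1+r)/2$ to the relaxation. The quotient is at least $1$ for $r\le0$ and at least $R(\eta')$ for $r\ge0$.

For $r\in[0,1]$ we have $\frac2\pi\arcsin r\le r\le(1+r)/2$. Hence $R(\eta')\ge R(\eta)-(\eta^2-\eta'^2)/2\ge R(\eta)-\epsilon$. By (4), for every $z$ a draw fails with probability at most $\epsilon/20$. Conditioning on success costs at most $\epsilon/20\le\epsilon w^M$, since $w^M\ge1/2$. ■

## 5. The optimality of the ratio $R(\eta)$

Algorithm 7 uses only the cube $[-\eta,\eta]^V$, which satisfies every possible group constraint. We show that suitable groups make the rest of the feasible region useless to an efficient algorithm. The graph is that of Khot, Kindler, Mossel and O'Donnell [13]. The new ingredients are the groups and Lemmas 10 and 11.

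### 5.1. The graph

A *unique game* is a bipartite graph with left vertices $u$, right vertices $v$, and a permutation $\pi_{uv}$ of $[L]$ on each edge. A labelling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. The *value* of the game is the largest fraction of edges that a labelling satisfies. The UGC states that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

We always draw $u$ with probability proportional to its degree. For a string $x$ of length $L$, let $x^{uv}$ be the string whose coordinate $\pi_{uv}(\ell)$ is $x_\ell$.

Let $\Omega$ be a two-point probability space. For functions on $\Omega^L$ we use the following notation from [16].

- The inner product is $\langle f,g\rangle=E[fg]$.
- $T_\rho f(x)$ is the mean of $f$ after each coordinate of $x$ is independently resampled with probability $1-\rho$. The operator $T_\rho$ multiplies the degree $d$ part of $f$ by $\rho^d$.
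- $\mathrm{Inf}_\ell(f)$ is the expected variance of $f$ in coordinate $\ell$, and $\mathrm{Inf}(f)=\max_\ell\mathrm{Inf}_\ell(f)$.

If $|f|\le1$ and $0<\rho<1$, then
$$\sum_\ell\mathrm{Inf}_\ell(T_\rho f)\le\max_d d\rho^{2d}\le\frac1{1-\rho^2}.\tag{6}$$
The next lemma is the usual decoding step of [13].

**Lemma 9.** *Let $f_v:\Omega^L\to[-1,1]$, and let $h_u(x)$ be the mean of $f_v(x^{uv})$ over the neighbours $v$ of $u$. If the game has value at most $\zeta$, then*
$$\Pr_u\{\mathrm{Inf}(T_\rho h_u)>\tau\}\le\frac{4\zeta}{\tau^2(1-\rho^2)}.$$

**Proof.** Label each such $u$ with a coordinate $\ell$ of influence greater than $\tau$. Influences are convex and at most $1$, so at least a fraction $\tau/2$ of its neighbours have $\mathrm{Inf}_{\pi_{uv}(\ell)}(T_\rho f_v)\ge\tau/2$. Label each $v$ with a random coordinate of influence at least $\tau/2$, if there is one. By (6) there are at most $2/(\tau(1-\rho^2))$ of them. So the expected fraction of satisfied edges at $u$ is at least $\tau^2(1-\rho^2)/4$. ■

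In the rest of this section $Q=\{-1,1\}^L$ has the uniform measure, and $r\in(0,1)$ is rational. The graph $G$ has pairwise disjoint sets of vertices $C(v,x)$, called *clouds*, one for each right vertex $v$ and each $x\in Q$. Its weights are the probabilities of the following experiment.

1. Draw $u$ and two independent neighbours $v,v'$.
2. Draw $x\in Q$, and obtain $y$ by negating each coordinate independently with probability $(1+r)/2$.
3. Join a random vertex of $C(v,x^{uv})$ to a random vertex of $C(v',y^{uv'})$.

The clouds will be arbitrarily large, so loops have negligible weight and we ignore them.

A labelling $(\ell_v)$ defines the *dictator cut*, which gives the sign $x_{\ell_v}$ to all of $C(v,x)$. If the labelling satisfies a fraction $1-\zeta$ of the edges, this cut has weight at least
$$(1+r)/2-2\zeta.\tag{7}$$

For an arbitrary cut, let $f_v(x)$ be the mean sign on $C(v,x)$. We say that $f:Q\to[-1,1]$ is *$(\tau,\Delta)$-confined* if
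$$\langle f,T_rk\rangle\le\eta\,E|T_rk|+\Delta\tag{8}$$
for every odd $k:Q\to[-1,1]$ with $\mathrm{Inf}(T_rk)\le\tau$. Against these test functions, $f$ behaves as if it were bounded by $\eta$.

**Lemma 10.** *For $r,\epsilon\in(0,1)$ and every sufficiently small $\tau>0$ there is a $\zeta>0$ such that the following holds for all $L$, $\eta\in[0,1]$ and $\Delta\ge0$. If the game has value at most $\zeta$, then a cut all of whose functions $f_v$ are $(\tau,\Delta)$-confined has weight at most*
$$\frac12+\frac{\eta^2}\pi\arcsin r+\Delta+2\epsilon.$$

**Proof.** The Majority is Stablest theorem [15] states that, for $\tau$ small enough in terms of $r$ and $\epsilon$, every $k:Q\to[-1,1]$ with $E[k]=0$ and $\mathrm{Inf}(k)\le\tau$ satisfies
$$\langle k,T_rk\rangle\le\tfrac2\pi\arcsin r+\epsilon.\tag{9}$$

Let $h_u^o$ and $h_u^e$ be the odd and even parts of $h_u$. The weight of the cut is
$$\tfrac12+\tfrac12E_u\big[\langle h_u^o,T_rh_u^o\rangle-\langle h_u^e,T_rh_u^e\rangle\big]\le\tfrac12+\tfrac12E_u\langle h_u^o,T_rh_u^o\rangle.\tag{10}$$
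Confinement is preserved by permuting coordinates and by averaging, and it depends only on the odd part of a function. Hence $h=h_u^o$ is confined. By Lemma 9, for small $\zeta$ all but a fraction $\epsilon$ of the vertices $u$ have $\mathrm{Inf}(T_rh)\le\mathrm{Inf}(T_rh_u)\le\epsilon^4\tau$. Fix such a $u$.

Let $\psi(t)$ be $t/\epsilon$ truncated to $[-1,1]$. This function is odd and $\epsilon^{-1}$-Lipschitz, and $|t|\le t\psi(t)+\epsilon$. So $k_1=\psi(T_rh)$ and $k_2=\psi(T_rk_1)$ are odd, with $\mathrm{Inf}(k_1)\le\epsilon^2\tau$ and $\mathrm{Inf}(k_2)\le\tau$. We apply (8) first with $k=h$ and then with $k=k_1$, and use that $T_r$ is self-adjoint:
$$\langle h,T_rh\rangle\le\eta E|T_rh|+\Delta\le\eta\langle h,T_rk_1\rangle+\Delta+\epsilon,$$
$$\langle h,T_rk_1\rangle\le\eta E|T_rk_1|+\Delta\le\eta\langle k_2,T_rk_1\rangle+\Delta+\epsilon.$$
Since $T_r$ is positive semidefinite, the Cauchy–Schwarz inequality and (9) give $\langle k_2,T_rk_1\rangle\le\frac2\pi\arcsin r+\epsilon$. Hence
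$$\langle h,T_rh\rangle\le\tfrac2\pi\eta^2\arcsin r+2\Delta+3\epsilon.$$
The exceptional vertices $u$ add at most $\epsilon/2$ to (10). ■

### 5.2. The choice of the groups

Let $\mathcal P$ be the polytope of probability distributions on $Q$ under which every coordinate has mean zero. Its vertices are rational. Let $N$ be a common denominator of their entries; it depends only on $L$.

Each cloud $C(v,x)$ consists of $N$ *packets* of $K$ vertices, and we say that these packets *lie over* $x$. The groups are all unions of $N$ packets that belong to the same $v$ and lie over points whose sum is the zero vector. Every dictator cut bisects every group.

**Lemma 11.** *For all $\eta\in[0,1]$ and $\tau>0$, the functions $f_v$ of an $\eta$-feasible cut are $(\tau,2\sqrt\tau)$-confined.*

**Proof.** Let $\nu$ be a vertex of $\mathcal P$. For each $x$ choose at random $N\nu(x)$ of the packets of $C(v,x)$. Their union is always a group, and its expected mean sign is $E_\nu[f_v]$. By feasibility and convexity,
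$$|E_\nu[f_v]|\le\eta\qquad\text{for all }\nu\in\mathcal P.\tag{11}$$

Let $g$ be odd with $\mathrm{Inf}(g)\le\tau$, and let $g_+$ and $g_-$ be its positive and negative parts. Put $t=\sqrt\tau/2$. Since $|g|$ is even,
$$|E[g_+x_\ell]|=\tfrac12|E[gx_\ell]|\le t\qquad\text{for every }\ell.$$
So there is a product distribution $\nu'$ on $Q$ with coordinate means $-E[g_+x_\ell]/t$. The nonnegative measure $2^{-L}g_++t\nu'$ has total mass $E[g_+]+t$, and every coordinate has integral zero under it. By (11),
$$|\langle f_v,g_+\rangle+tE_{\nu'}[f_v]|\le\eta(E[g_+]+t).$$
Hence $|\langle f_v,g_+\rangle|\le\eta E[g_+]+2t$. The same holds for $g_-$. Adding the two bounds gives $\langle f_v,g\rangle\le\eta E|g|+2\sqrt\tau$. ■

**Theorem 12.** *Assume the UGC, and let $r\in(0,1)$ be rational and $\epsilon>0$. On instances with at most $n^\epsilon$ groups, all of the same size and this size at least $n^{1-\epsilon}$, it is NP-hard to distinguish the following cases:*

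*(i) some cut bisects every group and has weight at least $(1+r)/2-\epsilon$;*

*(ii) for every $\eta\in[0,1]$, every $\eta$-feasible cut has weight at most $\frac12+\frac{\eta^2}\pi\arcsin r+\epsilon$.*

**Proof.** Apply Lemma 10 with $\epsilon/4$ in place of $\epsilon$, taking $2\sqrt\tau\le\epsilon/4$ and $\zeta\le\epsilon/4$. This fixes $L$ and $N$. Games of value at least $1-\zeta$ give (i) by (7). Games of value at most $\zeta$ give (ii) by Lemmas 10 and 11.

If the game has $n_0$ right vertices, then $n=2^LNKn_0$, and there are $O(n_0)$ groups, each of size $NK$. Take for $K$ a sufficiently large polynomial in $n_0$. ■

**Corollary 13.** *Assume the UGC, and let $0<\eta<1$ and $\epsilon>0$. Approximating MaxCUT-MLU within $R(\eta)+\epsilon$ on wide instances is NP-hard.*

*Assume also that 3SAT with $s$ variables has no randomized $2^{o(s)}$ time algorithm. Then there is a constant $C$ such that no randomized polynomial time algorithm achieves this ratio on instances with at most $(\log n)^C$ groups, each of size at least $n/(\log n)^C$.*

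**Proof.** For the first claim, take $r$ close to a minimizer in the definition of $R(\eta)$. The instances of Theorem 12 satisfy (3) for large $n$.

For the second claim, start from a formula with $s$ variables, so that $n_0=s^{O(1)}$, and take $K=2^{\lceil\sqrt s\rceil}$. Then $n_0$ is polylogarithmic in $n$, and time polynomial in $n$ is $2^{O(\sqrt s)}$. ■

### 5.3. Disjoint groups and large unbalance

**Theorem 14.** *Assume the UGC. There is a constant $C$ such that, for every rational $\eta<1$ sufficiently close to $1$, approximating MaxCUT-MLU within $R(\eta)+C(1-\eta)^{7/6}$ is NP-hard on wide instances whose groups partition $V$.*

**Proof.** Put $\sigma=1-\eta$. The minimum that defines $R(1)$ is attained only at $r^*=0.689\ldots$ [8]. So for small $\sigma$ we can choose a rational $r<0.7$ whose quotient is within $\sigma^2$ of $R(\eta)$.

Let $(s,x)$ be a random pair of points of $Q$, with independent coordinate pairs, uniform marginals and $E[s_\ell x_\ell]=\eta$. For every $v$, $s$ and $x$ create a number of vertices proportional to the probability of $(s,x)$, with a common factor large enough for (3). The vertices with given $(v,x)$ form the cloud $C(v,x)$. Those with given $(v,s)$ form a group. A dictator cut has mean sign $\pm\eta$ on each group, so it is $\eta$-feasible.

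Consider any $\eta$-feasible cut and fix $v$. Let $F(s,x)$ be the mean sign of the vertices created for $(v,s,x)$. Then $|E[F\mid s]|\le\eta$ and $f_v=E[F\mid x]$. We claim that $f_v$ is $(\tau,O(\sigma^{7/6}))$-confined when $\tau$ is small enough in terms of $\sigma$. The theorem then follows from (7) and Lemma 10.

Let $g=T_rk$ be as in (8). Put $\bar g(s)=E[g(x)\mid s]$, $\xi=g(x)-\bar g(s)$ and $t=\sigma^{1/6}$. For every $s$,
$$E[Fg\mid s]\le E[\,|g|\mid s]-\sigma(|\bar g(s)|-t)+2E[(|\xi|-t)_+\mid s].\tag{12}$$
This is clear if $|\bar g(s)|\le t$. If $\bar g(s)>t$, write $g=(t+\xi)+(\bar g-t)$. The first summand contributes at most $E[\,|t+\xi|\mid s]\le t+2E[(|\xi|-t)_+\mid s]$, because $E[\xi\mid s]=0$. The second contributes at most $\eta(\bar g-t)$. Together with $\bar g\le E[\,|g|\mid s]$ this gives (12). The case $\bar g(s)<-t$ is symmetric.

Averaging (12), and using $E|\bar g|\ge E|g|-E|\xi|$, we get
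$$\langle f_v,g\rangle\le\eta E|g|+\sigma E|\xi|+\sigma t+2E(|\xi|-t)_+.\tag{13}$$

Write $x_\ell=\eta s_\ell+\sqrt{1-\eta^2}\,e_\ell$. The variables $s_\ell,e_\ell$ are orthonormal with mean zero, and $\xi$ is a multilinear polynomial in these pairs, with influences at most $\tau$. Its degree $d$ part $\xi_d$ satisfies
$$\|\xi_d\|_2^2\le(1-\eta^{2d})r^{2d}\le2d\sigma r^{2d}.$$
In particular $E|\xi|=O(\sqrt\sigma)$. Discard the degrees above a $d_0$ with $r^{d_0}\le\sigma^2$. This changes the last term of (13) by $O(\sigma^2)$.

We now use the invariance principle [15,10]. It concerns multilinear polynomials of bounded degree and variance in independent copies of a fixed finitely supported orthonormal family with mean zero. It states that replacing the variables by independent standard Gaussians changes the expectation of a $1$-Lipschitz function of the polynomial by an amount that tends to $0$ with the largest influence, uniformly in $L$. We take $\tau$ so small that this amount is at most $\sigma^2$.

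For Gaussian variables, hypercontractivity [16] gives $\|\xi_d\|_3\le2^{d/2}\|\xi_d\|_2$. Since $0.7\sqrt2<1$, the sum over $d$ is $O(\sqrt\sigma)$. As $(|\xi|-t)_+\le|\xi|^3/t^2$, the last term of (13) is $O(\sigma^{3/2}/t^2)=O(\sigma^{7/6})$. This proves the claim. ■

Differentiating at the unique minimizer $r^*$ gives $R(\eta)=\alpha_{GW}-(c_0+o(1))(1-\eta)$, where
$$c_0=\frac{4\arcsin r^*}{\pi(1+r^*)}=0.573\ldots$$
For one group, the rebalancing algorithm of [7] loses only $(\alpha_{GW}/2)(1-\eta)$, and $\alpha_{GW}/2=0.439\ldots$. So under the UGC it is NP-hard to extend that guarantee to many disjoint groups.

## 6. Limits given by a matroid

The bases $S$ of a matroid are also described by limits on overlapping sets, namely $|S\cap A|\le\operatorname{rank}(A)$, with equality for $A=V$. These limits leave no slack, and yet they are easy to satisfy. We show that they behave like the case $\eta=0$, for all submodular objectives of bounded arity.

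Let $\Gamma$ be a finite set of nonzero submodular functions $P:\{0,1\}^k\to\mathbb Q_{\ge0}$. An instance consists of a matroid and a nonnegative weighted sum of functions of $\Gamma$, each applied to distinct elements. We look for a base that maximizes the sum. Let $\widetilde P$ be the multilinear extension of $P$. The *correlation gap* of $\Gamma$ is
$$\gamma(\Gamma)=\inf\frac{\widetilde P(p_1,\dots,p_k)}{E_\mu[P]}.$$
The infimum is over $P\in\Gamma$ and distributions $\mu$ on $\{0,1\}^k$ with $E_\mu[P]>0$, and $p_1,\dots,p_k$ are the marginals of $\mu$.

The ratio $\gamma(\Gamma)$ is achieved by a known method. One solves the linear program that has a distribution for each term and common marginals in the base polytope. Pipage rounding [2,6] then yields a base whose expected value is at least the multilinear extension at those marginals.

**Theorem 15.** *Assume the UGC. For every such $\Gamma$ and every $\epsilon>0$, approximating the optimum within $\gamma(\Gamma)+\epsilon$ is NP-hard, even for transversal matroids given by a bipartite graph.*

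**Proof.** Choose $P$, scaled to take values in $[0,1]$, and a rational $\mu$ of full support whose quotient is within $\epsilon/2$ of $\gamma(\Gamma)$. Let $\epsilon'>0$ be a small rational number and put $\rho=1-\epsilon'$. Let $\mu_j$ be the product measure on $\{0,1\}^L$ with bias $p_j$, and let $N$ clear all denominators below.

*The matroid.* For each right vertex $v$ of a unique game, each $j\in[k]$ and each $x\in\{0,1\}^L$, create a cloud $C(v,j,x)$ of $N\mu_j(x)$ elements. Create also $Np_j\mu_j(x)$ *tokens* at $(v,j,x)$. Each of these tokens is adjacent to all elements of $C(v,j,x')$ whenever $x'$ equals $x$ or is obtained from $x$ by raising one coordinate. A set of elements is independent if it can be matched into the tokens.

*The objective.* Draw $u$ and independent neighbours $v_1,\dots,v_k$. Draw strings $x^1,\dots,x^k$ whose $L$ columns are independent samples of $\mu$. Obtain $y^j$ from $x^j$ by resampling each coordinate with probability $1-\rho$. Apply $P$ to random elements of the clouds $C(v_j,j,(y^j)^{uv_j})$.

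*Games of large value.* Given labels $\ell_v$, take all clouds $C(v,j,x)$ with $x_{\ell_v}=1$. If $x^-$ is $x$ with this coordinate lowered, then $\mu_j(x)=p_j(\mu_j(x)+\mu_j(x^-))$. So the tokens at $x$ and $x^-$ match this cloud exactly. The chosen set uses all tokens and is therefore a base. If the labelling satisfies a fraction $1-\zeta$ of the edges, this base has value at least $E_\mu[P]-k\epsilon'-k\zeta$.

*Games of small value.* Take any base, and let $f_{v,j}(x)$ be the fraction of $C(v,j,x)$ that it contains. Define $h_{u,j}$ as in Lemma 9. The value of the base is
$$E\,\widetilde P\big(T_\rho h_{u,1}(x^1),\dots,T_\rho h_{u,k}(x^k)\big).\tag{14}$$

Fix $j$, write $p=p_j$, and take expectations under $\mu_j$. For a function $g$ let $\partial_\ell g(x)$ be the difference of its values at $x_\ell=1$ and $x_\ell=0$. Every base is matched with all the tokens, and a token moves in at most one coordinate. Summing $g$ over the elements of the base and over their tokens gives
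$$E[(f_{v,j}-p)g]\le E\max_\ell|\partial_\ell g|\qquad\text{for every }g.\tag{15}$$
This property is preserved by permuting coordinates and by averaging, so it holds for $h=h_{u,j}$. Constant functions $g$ give $E[h]=p$.

The hypercontractive inequality [16, Chapter 10] states that $\|T_\rho f\|_q\le\|f\|_2$ if $q>2$ and $\rho\le\min(p,1-p)^{1/2-1/q}/\sqrt{q-1}$. This condition holds for $q$ close enough to $2$. We also have $\partial_\ell T_\rho=\rho T_\rho\partial_\ell$ and $\|\partial_\ell f\|_2^2=\mathrm{Inf}_\ell(f)/(p(1-p))$.

Suppose that $\mathrm{Inf}(T_\rho h)\le\tau$. Then (15) with $g=T_\rho T_\rho h$, together with (6), gives
$$\operatorname{Var}(T_\rho h)\le\Big(\sum_\ell\|\partial_\ell g\|_q^q\Big)^{1/q}\le\Big(\sum_\ell\|\partial_\ell T_\rho h\|_2^q\Big)^{1/q}\le\frac1{\sqrt{p(1-p)}}\Big(\frac{\tau^{q/2-1}}{1-\rho^2}\Big)^{1/q}.$$

Choose $\tau$ so that the right side is at most $\epsilon'^2$ for every $j$. By Lemma 9, for small $\zeta$ all but a fraction $\epsilon'$ of the vertices $u$ then have $E|T_\rho h_{u,j}-p_j|\le\epsilon'$ for every $j$. The function $\widetilde P$ is $1$-Lipschitz in each argument, so (14) is at most $\widetilde P(p_1,\dots,p_k)+(k+1)\epsilon'$. Taking $\epsilon'$ and $\zeta$ small enough completes the proof. ■

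For the cut function the correlation gap is $1/2$, and for the disjunction of $k$ variables it is $1-(1-1/k)^k$ [2]. Under the UGC, the threshold over matroid bases is therefore $1/2$ for maximum cut and $3/4$ for maximum vertex coverage.

## 7. Conclusions

Under the UGC, the approximability of maximum cut with limited unbalance on a wide family of groups is given for every $0<\eta<1$ by the function $R(\eta)$. An optimal algorithm is hyperplane rounding followed by independent flips. Table 1 reports $R(\eta)$, truncated at the third decimal, next to the guarantee of [7] for one group.

**Table 1.** The threshold for many groups and the guarantee of [7] for one group

| $\eta$ | 0.1 | 0.2 | 1/3 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|---|---|---|---|
| $R(\eta)$ | 0.504 | 0.519 | 0.553 | 0.614 | 0.659 | 0.710 | 0.764 | 0.820 | 0.849 | 0.872 |
| [7] | 0.759 | 0.788 | 0.797 | 0.797 | 0.795 | 0.793 | 0.790 | 0.834 | 0.856 | 0.874 |

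For every $0<\eta\le0.99$ Algorithm 1 beats $R(\eta)$, in time $(2m)^{O(\kappa)}$ times a polynomial. Under the hypotheses of Corollary 13, the number of groups at which the best polynomial time ratio falls to $R(\eta)$ therefore lies between $\log n/\log\log n$ and a power of $\log n$. We have not located this number more precisely, and our results do not determine the threshold for a single group.
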